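\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathtools}

\newcommand{\llangle}{\langle\hspace{-2.5pt}\langle}
\newcommand{\rrangle}{\rangle\hspace{-2.5pt}\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Alt}{\operatorname{Alt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Max filtering with subgroups of reflection groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an essential finite real reflection group, Mixon and Packer showed that the least distortion of a max filter bank is comparable to the $\ell^\infty$ norm of the vector of Coxeter numbers.
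We prove that, up to universal constant factors, this becomes the $\ell^2$ norm for the rotation subgroup and the $\ell^{2/3}$ quasinorm for the worst subgroup.
In particular, the worst permutation group of degree $d$ has least distortion of order $d^{5/2}$, compared with $d$ for the symmetric group.
The lower bounds hold for every choice of templates, and they rest on a randomized sorting procedure that finds a near tie in any planar point set.
\end{abstract}

\section{Introduction}

Data often come with an arbitrary labeling, so that a vector $x$ and its images under a finite group $G$ of isometries all describe one object.
A feature map for such data should be constant on orbits, and it should preserve the distances between orbits as well as possible.
Cahill, Iverson, Mixon, and Packer~\cite{CahillIMP:22} proposed the following construction.

\begin{definition}
Let $V$ be a Euclidean space and $G\leq\operatorname{O}(V)$ a finite group. Put
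\[
\llangle t,x\rrangle_G:=\max_{g\in G}\langle gt,x\rangle,
\qquad
d_G(x,y):=\min_{g\in G}\|x-gy\|.
\]
\begin{itemize}
\item[(a)]
A finite list $T$ of \textbf{templates} in $V$ defines the \textbf{max filter bank} $\Phi(x):=\{\llangle t,x\rrangle_G\}_{t\in T}$.
\item[(b)]
We say $\Phi$ has \textbf{Lipschitz bounds} $c,C>0$ if $c\,d_G(x,y)\leq\|\Phi(x)-\Phi(y)\|\leq C\,d_G(x,y)$ for all $x,y\in V$.
The \textbf{optimal max filtering condition number} $\kappa(G)$ is the infimum of $C/c$ over all max filter banks and their Lipschitz bounds.
\end{itemize}
\end{definition}

Mixon and Packer~\cite{MixonP:22} determined $\kappa(G)$ for every finite reflection group.
To summarize their answer, let $W\leq\operatorname{O}(d)$ be an essential finite reflection group whose irreducible factors have ranks $d_j$ and Coxeter numbers $h_j$.
The \textbf{Coxeter vector} $h\in\mathbb{R}^d$ lists each $h_j$ with multiplicity $d_j$, so that $\|h\|_p=(\sum_jd_jh_j^p)^{1/p}$.
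Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.

\begin{proposition}[a consequence of Theorems~6 and~7 in~\cite{MixonP:22}]
\label{prop.mp}
Every essential finite reflection group $W$ satisfies $\kappa(W)\asymp\|h\|_\infty$.
\end{proposition}

Thus $\kappa(S_d)\asymp d$, although $S_d$ has $d!$ elements.
By contrast, the general estimate of Mixon and Qaddura~\cite{MixonQ:22}, which improves on the one in~\cite{CahillIMP:22}, is $\kappa(G)\lesssim|G|^{5/2}\log^{1/2}(e|G|)$.
The groups that relabel point clouds and graphs are subgroups of reflection groups, so it is natural to ask how much of Proposition~\ref{prop.mp} survives the passage to a subgroup.

One might hope that a good choice of templates keeps the linear bound.
Such choices do matter: Tsoukanis~\cite{Tsoukanis:26} showed that Gaussian templates give distortion of order $d^{3/2}$ for $S_d$, which is $\sqrt{d}$ times the optimum.
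We show that no choice keeps it, and we find the exact order of the loss.
With $W^+:=W\cap\operatorname{SO}(d)$,
\[
\kappa(W^+)\asymp\|h\|_2,
\qquad
\max_{G\leq W}\kappa(G)\asymp\|h\|_{2/3}.
\]
For instance, every max filter bank for the alternating group acting on $n$ points in the plane has distortion $\gtrsim n^{5/2}$, and no permutation group of comparable degree is worse by more than a constant factor.
The best lower bound we know of in the literature for permutation groups and arbitrary templates is the linear one in~\cite{MixonP:22}.

Our lower bounds concern max filter banks themselves.
They do not apply to the linear images of banks studied in~\cite{CahillIMW:26}, or to other embeddings.
Indeed, Blum-Smith, Derksen, Mixon, Qaddura, and Vose~\cite{BlumSmithDMQV:25} embed $\mathbb{R}^d/W^+$ in Euclidean space with distortion at most $2$.

Section~\ref{sec.background} collects what we need about reflection groups.
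Section~\ref{sec.main} states the results and reduces the worst-case lower bound to a problem about near ties.
We solve that problem in Section~\ref{sec.ties}, treat rotation subgroups in Section~\ref{sec.rotation}, and prove the matching upper bound in Section~\ref{sec.upper}.

\section{Background on reflection groups}
\label{sec.background}

A general reference for this section is~\cite{Humphreys:90}.
A finite group $W\leq\operatorname{O}(d)$ is a \textbf{reflection group} if it is generated by reflections, and it is \textbf{essential} if it fixes no nonzero vector.
An essential reflection group is a product of irreducible ones acting on mutually orthogonal subspaces, whose dimensions are the \textbf{ranks}.
The irreducible groups are $A_\ell$, $B_\ell$, and $D_\ell$, of rank $\ell$; the dihedral groups $I_m$ with $m\geq3$, of rank $2$; and six exceptional groups of rank at most $8$.
The four families have Coxeter numbers $\ell+1$, $2\ell$, $2\ell-2$, and $m$, respectively.

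In a suitable orthonormal basis, each of $A_\ell$, $B_\ell$, and $D_\ell$ contains all $\ell\times\ell$ permutation matrices.
For $A_\ell$, which is $S_{\ell+1}$ acting on $\mathbf{1}^\perp\subseteq\mathbb{R}^{\ell+1}$, they form the stabilizer of the last coordinate.

Suppose $W$ is essential.
Fix a fundamental system $\{\alpha_i\}_{i=1}^d$ of unit vectors, with reflections $\{s_i\}_{i=1}^d$ and dual basis $\{\beta_i\}_{i=1}^d$.
Every orbit meets the closed \textbf{Weyl chamber} $\mathcal{C}:=\{x:\langle x,\alpha_i\rangle\geq0\text{ for all }i\}$ exactly once.
We use three facts from~\cite{MixonP:22} (Lemma~4, Lemma~8, and Theorem~6):
\begin{itemize}
\item
inner products between members of $\mathcal{C}$ are nonnegative;
\item
$d_W(x,y)=\|x-y\|$ for $x,y\in\mathcal{C}$;
\item
the matrix $B$ with columns $\beta_i$ satisfies $\sigma_{\max}(B)/\sigma_{\min}(B)=\kappa(W)$.
\end{itemize}

The vector $\rho:=\sum_i\beta_i$ has distance $1$ from every wall of $\mathcal{C}$.
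For $A_\ell$, its coordinates in $\mathbb{R}^{\ell+1}$ form an arithmetic progression with step $\sqrt{2}$ and mean zero.
For $B_\ell$ and $D_\ell$, they form progressions with step $\sqrt{2}$ and least terms $1$ and $0$, respectively.
Hence
\begin{equation}
\label{eq.rho}
\|\rho\|^2=
\begin{cases}
\ell(\ell+1)(\ell+2)/6&\text{for }A_\ell,\\
(\frac{2}{3}+o(1))\ell^3&\text{for }B_\ell\text{ and }D_\ell,\\
1/\sin^2(\frac{\pi}{2m})&\text{for }I_m.
\end{cases}
\end{equation}
Since $\|\rho\|^2$ is additive over irreducible factors, we always have $\|\rho\|\asymp\|h\|_2$.

\section{Main results and key reductions}
\label{sec.main}

Our first result covers every essential finite reflection group; Table~\ref{table.values} gives examples.

\begin{theorem}
\label{thm.main}
Let $W\leq\operatorname{O}(d)$ be an essential finite reflection group with Coxeter vector $h$.
\begin{itemize}
\item[(a)]
The rotation subgroup satisfies $\kappa(W^+)\asymp\|h\|_2$. Moreover, if $d\geq2$, then
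\[
\|\rho\|-1\leq\kappa(W^+)\leq\|\rho\|+\kappa(W),
\]
and $d+2$ explicit templates achieve the upper bound.
\item[(b)]
The worst subgroup satisfies $\displaystyle\max_{G\leq W}\kappa(G)\asymp\|h\|_{2/3}$.
\end{itemize}
\end{theorem}

\begin{table}
\caption{\label{table.values}
Optimal max filtering condition numbers. The values of $\kappa(W)$ are from~\cite{MixonP:22}.}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{12pt}
\begin{tabular}{|cccc|}\hline
$W$ & $\kappa(W)$ & $\kappa(W^+)$ & $\max_{G\leq W}\kappa(G)$\\ \hline\hline
$\{\pm1\}^d$ & $1$ & $\sqrt{d}+O(1)$ & $\Theta(d^{3/2})$\\ \hline
$A_\ell$ & $(\frac{2}{\pi}+o(1))\ell$ & $(\frac{1}{\sqrt{6}}+o(1))\ell^{3/2}$ & $\Theta(\ell^{5/2})$\\ \hline
$B_\ell$, $D_\ell$ & $(\frac{4}{\pi}+o(1))\ell$ & $(\frac{2}{\sqrt{6}}+o(1))\ell^{3/2}$ & $\Theta(\ell^{5/2})$\\ \hline
$I_m$ & $(\frac{2}{\pi}+o(1))m$ & $\Theta(m)$ & $\Theta(m)$\\ \hline
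\end{tabular}
\end{center}
\end{table}

Our second result identifies an extremal permutation group.

\begin{theorem}
\label{thm.permutation}\
\begin{itemize}
\item[(a)]
If the alternating group $\Alt_n$ acts on $(\mathbb{R}^2)^n$ by permuting the $n$ points, then $\kappa(\Alt_n)\asymp n^{5/2}$.
\item[(b)]
The maximum of $\kappa(G)$ over all groups $G$ of $d\times d$ permutation matrices is $\asymp d^{5/2}$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm.main}(a) in Section~\ref{sec.rotation}.
The remaining upper bounds come from the following estimate, proved in Section~\ref{sec.upper}.
Recall that $\{u_i\}$ is a \textbf{Parseval frame} if $\sum_iu_iu_i^\top=I$.

\begin{lemma}
\label{lem.upper}
Let $G\leq\operatorname{O}(d)$ be finite, let $\{u_i\}_{i=1}^q$ be a Parseval frame for $\mathbb{R}^d$, and put $S:=\sum_i|G\cdot u_i|^{2/3}$.
Then $\kappa(G)\leq16S^{3/2}$, and $O(d\log(2|G|))$ templates achieve this bound.
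\end{lemma}

For the lower bounds, we take $G$ to have index $2$ in a larger group $\Gamma$, and we split one $\Gamma$-orbit into two distant $G$-orbits.
A template can distinguish these only by the margin between its best alignments in the two cosets.
We therefore want a random orbit on which any given template is likely to have a near tie.

\begin{definition}
\label{def.strength}
Let $\Gamma\leq\operatorname{O}(V)$ be finite, and let $\chi\colon\Gamma\to\{\pm1\}$ be a surjective homomorphism.
Call $\gamma$ \textbf{even} or \textbf{odd} according to $\chi(\gamma)$, and put
\[
\gap(t,x):=\Big|\max_{\gamma\text{ even}}\langle\gamma t,x\rangle-\max_{\gamma\text{ odd}}\langle\gamma t,x\rangle\Big|.
\]
We say $(\Gamma,\chi)$ has \textbf{strength} $R>0$ if for every finite $T\subseteq V$, there are vectors $v,v'$ of norm at most $1$ and a random vector $x$ such that
\begin{itemize}
\item[(i)]
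almost surely, $\|x-\gamma x\|\geq1$ for every odd $\gamma$, and
\item[(ii)]
for each $t\in T$, the number $N(t):=\llangle t,v\rrangle_\Gamma+\llangle t,v'\rrangle_\Gamma$ is nonnegative, and
\[
\mathbb{P}\{\gap(t,x)>s\}\leq\Big(\frac{N(t)}{N(t)+Rs}\Big)^3\qquad\text{for all }s>0.
\]
\end{itemize}
\end{definition}

The exponent $2/3$ appears when several such groups share a single parity constraint.

\begin{lemma}
\label{lem.glue}
Let $V=V_0\oplus V_1\oplus\cdots\oplus V_k$ be an orthogonal sum with $k\geq1$.
For $1\leq j\leq k$, suppose $(\Gamma_j,\chi_j)$ acts on $V_j$ with strength $R_j$.
Let $\Gamma:=\prod_j\Gamma_j$ act trivially on $V_0$, and put $G:=\{\gamma\in\Gamma:\prod_j\chi_j(\gamma_j)=1\}$.
Then
\[
\kappa(G)\geq\frac{1}{\sqrt{8}}\bigg(\sum_{j=1}^kR_j^{2/3}\bigg)^{3/2}.
\]
\end{lemma}

\begin{proof}
Consider a bank $\Phi$ for $G$ with templates $T$ and Lipschitz bounds $c,C$.
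Apply Definition~\ref{def.strength} to the $V_j$-components $t_j$ of the templates to obtain $v_j$, $v_j'$, $N_j$, and independent random vectors $x_j$.
Put $x:=(0,x_1,\ldots,x_k)$, and fix $\tau\in\Gamma\setminus G$.
Every member of $\Gamma\setminus G$ has an odd component, so (i) gives $d_G(x,\tau x)\geq1$.

The numbers $\llangle t,x\rrangle_G$ and $\llangle t,\tau x\rrangle_G$ are the maxima of $\langle\gamma t,x\rangle$ over the two cosets of $G$.
One coset contains a maximizer over all of $\Gamma$.
To reach the other coset, we must change the parity of at least one component, and it is best to change only the cheapest.
Hence
\[
\big|\llangle t,x\rrangle_G-\llangle t,\tau x\rrangle_G\big|=\min_j\gap(t_j,x_j)=:Z_t,
\qquad\text{and so}\qquad
c^2\leq\sum_{t\in T}\mathbb{E}Z_t^2.
\]
Put $S:=\sum_jR_j^{2/3}$. We claim that
\begin{equation}
\label{eq.second moment}
(\mathbb{E}Z_t^2)^{1/2}\leq S^{-2}\sum_jR_j^{1/3}N_j(t_j).
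\end{equation}
If some $N_j(t_j)$ vanishes, then $Z_t=0$ almost surely.
Otherwise, put $Q:=\sum_jR_j/N_j(t_j)$.
Independence and (ii) give $\mathbb{P}\{Z_t>s\}\leq(1+Qs)^{-3}$, so
$\mathbb{E}Z_t^2\leq\int_0^\infty2s(1+Qs)^{-3}ds=Q^{-2}$.
Cauchy--Schwarz gives $S^2\leq Q\sum_jR_j^{1/3}N_j(t_j)$, and \eqref{eq.second moment} follows.

Now put $w:=(0,R_1^{1/3}v_1,\ldots,R_k^{1/3}v_k)$, and define $w'$ from the $v_j'$ in the same way.
Both have squared norm at most $S$, and the sum in \eqref{eq.second moment} equals $\llangle t,w\rrangle_\Gamma+\llangle t,w'\rrangle_\Gamma$.
Since $\llangle t,w\rrangle_\Gamma$ is one of $\llangle t,w\rrangle_G$ and $\llangle t,\tau w\rrangle_G$, and $\Phi(0)=0$, we have
\[
\sum_{t\in T}\llangle t,w\rrangle_\Gamma^2\leq\|\Phi(w)\|^2+\|\Phi(\tau w)\|^2\leq2C^2S,
\]
and likewise for $w'$.
Therefore $c^2\leq S^{-4}\cdot8C^2S$.
\end{proof}

We supply Lemma~\ref{lem.glue} with two kinds of building blocks.
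The first is the heart of the paper.

\begin{lemma}
\label{lem.symmetric}
For $n\geq20$, the group $S_n$ acting on $(\mathbb{R}^2)^n$, with $\chi=\operatorname{sign}$, has strength $\gtrsim n^{5/2}$.
\end{lemma}

The second handles factors of small rank.
Call a group \textbf{elementary of type $1$} if it is generated by one reflection, and \textbf{elementary of type $m\geq3$} if it is $I_m$ acting on a plane.

\begin{lemma}
\label{lem.elementary}
Let $\Lambda_1$ and $\Lambda_2$ be elementary of types $m_1$ and $m_2$.
Then the group
\[
\Gamma:=\{(g_1,g_2)\in\Lambda_1\times\Lambda_2:\det g_1=\det g_2\},
\]
with $\chi(g_1,g_2)=\det g_1$, has strength $\min\{m_1,m_2\}/60$.
\end{lemma}

We prove Lemma~\ref{lem.symmetric} in Section~\ref{sec.ties} and Lemma~\ref{lem.elementary} in Appendix~\ref{appendix.elementary}.

\begin{proof}[Proof of Theorem~\ref{thm.permutation}]
For a permutation group of degree $d$, apply Lemma~\ref{lem.upper} to the standard basis.
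This gives $\kappa(G)\leq16d^{5/2}$, and hence both upper bounds.
Since $\kappa\geq1$, it suffices to prove the lower bounds for large $n$ and $d$.
They follow from Lemma~\ref{lem.symmetric} and Lemma~\ref{lem.glue} with $k=1$, where in (b) we take $n=\lfloor d/2\rfloor$ and $\dim V_0=d-2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
For the upper bound, we choose a Parseval frame for each irreducible factor.
For $A_\ell$, project the standard basis of $\mathbb{R}^{\ell+1}$ onto $\mathbf{1}^\perp$.
For $B_\ell$ and $D_\ell$, take the standard basis.
For the other groups, take any orthonormal basis.
The $j$th frame has at most $2d_j$ vectors, each with a $W$-orbit of size $\lesssim h_j$.
Lemma~\ref{lem.upper} applied to the union of these frames gives $\kappa(G)\lesssim\|h\|_{2/3}$ for all $G\leq W$.

For the lower bound, first consider a factor of rank $d_j\geq40$.
It contains all $d_j\times d_j$ permutation matrices, and so it contains $S_n$ acting on a copy of $(\mathbb{R}^2)^n$ and fixing the orthogonal complement, where $n=\lfloor d_j/2\rfloor$.
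By Lemma~\ref{lem.symmetric}, this subgroup has strength $R$ with $R^{2/3}\gtrsim d_j^{5/3}\asymp d_jh_j^{2/3}$.

Each remaining factor is dihedral or belongs to a fixed finite list.
It therefore contains an elementary group whose type $m$ satisfies $m\leq h_j$ and $m^{2/3}\gtrsim d_jh_j^{2/3}$.
List these types as $m_1\geq m_2\geq\cdots$, and apply Lemma~\ref{lem.elementary} to the pairs $(m_1,m_2),(m_3,m_4),\ldots$, ignoring the last factor if it is unpaired.
The strengths are $m_{2i}/60$, and $\sum_{i\geq2}m_i^{2/3}\leq2\sum_im_{2i}^{2/3}$.

Let $S$ be the sum of $R^{2/3}$ over all the building blocks we have chosen. Then
\[
\sum_jd_jh_j^{2/3}\lesssim S+\|h\|_\infty^{2/3}.
\]
Lemma~\ref{lem.glue} gives $G\leq W$ with $\kappa(G)\gtrsim S^{3/2}$, and Proposition~\ref{prop.mp} gives $\kappa(W)\gtrsim\|h\|_\infty$.
One of these two groups has the required condition number.
\end{proof}

\section{Proof of Lemma~\ref{lem.symmetric}}
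\label{sec.ties}

A template for $S_n$ is a list of $n$ points in the plane.
If these points have diameter about $1$, then their projections onto a line have typical spacing at most about $1/n$.
Were the spacings independent and suitably random, the smallest would be about $1/n^2$.
Comparing this with a template norm of about $\sqrt{n}$ suggests the exponent $5/2$.
However, the template is arbitrary, and its spacings may all be equal.
We must create the independence ourselves, which we do by sorting different parts of the template in different directions.

\subsection{Sorting plans}

\begin{definition}
A \textbf{plan} for $n$ points starts with all the points in one pile and performs a finite sequence of \textbf{cuts}.
A cut specifies a pile, a unit vector $u$, and an integer $j$, and it separates the $j$ points of the pile with the smallest values of $\langle\cdot,u\rangle$ from the others.
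At the end, every pile is a singleton or a \textbf{pair}, there is at least one pair, and each pair is assigned a unit vector called its \textbf{probe}.
None of these choices may depend on the positions of the points.

A plan is \textbf{tie-free} for an $n$-point set $P\subseteq\mathbb{R}^2$ if no cut direction is orthogonal to a difference of two distinct points of $P$.
In this case, $\score(P)$ is the minimum of $|\langle p-q,u\rangle|$ over the resulting pairs $\{p,q\}$ and their probes $u$.
\end{definition}

A sequence of cuts can sort a pile in a given direction and split it into consecutive groups of prescribed sizes.
To \textbf{discard} a pile is to split it into singletons along a uniformly random direction.
In the random plans of Lemmas~\ref{lem.key} and~\ref{lem.amplify}, every cut direction has an atomless distribution, so these plans are almost surely tie-free for any given set.

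The next lemma shows that one vector $x$ can carry out a plan on many templates at once.

\begin{lemma}
\label{lem.realize}
Let $T\subseteq(\mathbb{R}^2)^n$ be a finite set of templates, each consisting of $n$ distinct points, and fix a plan that is tie-free for all of them.
Then there exists $x\in(\mathbb{R}^2)^n$ such that $\|x_i-x_j\|\geq1$ for $i\neq j$ and $\gap(t,x)\leq\score(t)$ for all $t\in T$.
\end{lemma}

\begin{proof}
Partition $\{1,\ldots,n\}$ into index sets for the final piles, with matching sizes, and give each earlier pile the union of the index sets of its descendants.
Suppose there are $k$ cuts.
For the $r$th cut, let $z^{(r)}\in(\mathbb{R}^2)^n$ equal the cut direction at the indices of the upper part, and zero elsewhere.
Let $z$ equal the probe at one index of each pair, and zero elsewhere.
For a large integer $K$, put
\[
x:=z+\sum_{r=1}^kK^{k+1-r}z^{(r)}.
\]
If $i$ and $j$ index a pair, then $x_i-x_j$ is plus or minus its probe.
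Otherwise some cut first separates $i$ from $j$, and $\|x_i-x_j\|\to\infty$ as $K\to\infty$.

Once $K$ is large enough, for every $t\in T$, each rearrangement $t'$ of $t$ that maximizes $\langle t',x\rangle$ also maximizes $(\langle t',z^{(1)}\rangle,\ldots,\langle t',z^{(k)}\rangle)$ lexicographically.
By induction on the cuts, $t'$ then places the points of each pile at the indices of that pile.
Exchanging the points $p,q$ of a pair with probe $u$ changes the parity and lowers $\langle t',x\rangle$ by $|\langle p-q,u\rangle|$.
Thus $\gap(t,x)\leq\score(t)$.
We take the least positive integer $K$ for which both conclusions hold.
\end{proof}

\subsection{Finding a near tie}

\begin{lemma}
\label{lem.key}
For every $n\geq2$, there is a random plan such that every $n$-point set $P\subseteq\mathbb{R}^2$ of diameter at most $1$ satisfies
\[
\mathbb{P}\{\score(P)\leq s\}\gtrsim n^2s\qquad\text{for all }0\leq s\leq n^{-2}.
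\]
\end{lemma}

We identify directions with the circle $\mathbb{T}:=\mathbb{R}/\pi\mathbb{Z}$, with uniform probability measure $\mu$, and we write $e(\theta):=(\cos\theta,\sin\theta)$.
For $p\neq q$, let $\theta_{pq}\in\mathbb{T}$ be the direction orthogonal to $p-q$. Then
\begin{equation}
\label{eq.sine}
\tfrac{2}{\pi}\|p-q\|\dist(\theta,\theta_{pq})\leq|\langle p-q,e(\theta)\rangle|\leq\|p-q\|\dist(\theta,\theta_{pq}).
\end{equation}
We also need a consequence of the Vitali covering argument:
\begin{equation}
\label{eq.vitali}
\parbox{0.82\textwidth}{If the radii of finitely many arcs in $\mathbb{T}$ are multiplied by $\delta\in(0,1]$, then their union retains at least $\delta/3$ of its measure.}
\end{equation}
To see this, select disjoint arcs greedily in order of decreasing radius.
Their triples cover the original union, and each selected arc retains at least $\delta$ of its measure.

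The proof of Lemma~\ref{lem.key} balances two logarithms.
We do not know how far to turn a probe to make it orthogonal to its pair, and guessing the scale of this angle costs a factor of $\log n$.
On the other hand, \eqref{eq.vitali} produces unusually small spacings on about $\log n$ dyadic scales, and these recover the factor.

\begin{proof}[Proof of Lemma~\ref{lem.key}]
If $n<32^4$, keep one pair and give it a uniformly random probe.
By \eqref{eq.sine}, the probability in question is at least $2s/\pi$, which suffices.
Otherwise, we keep at least $n/16$ points and discard the rest, so as to assume that $n=M^4$ with $M\geq32$ a power of $2$.
Put
\[
L:=M^3,\qquad\eta:=M^{-2},\qquad A:=400,
\]
and note that $n\eta^2=1$ and $3A\eta<\pi/2$.
The plan is as follows, with all random choices independent.
\begin{enumerate}
\item
Draw $\theta_0$ uniformly from $[0,\pi)$.
Sort the points along $e(\theta_0)$, and split them into $M$ consecutive \textbf{blocks} of size $L$.
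\item
For each block $B$, draw $\xi_B$ uniformly from $[0,\pi)$ with probability $1/2$, and uniformly from $[-3A\eta,3A\eta]$ otherwise.
Sort $B$ along $e(\theta_B)$, where $\theta_B:=\theta_0+\xi_B$.
According to a fair coin, pair either the positions $(1,2),(3,4),\ldots$ or the positions $(2,3),(4,5),\ldots$, leaving any other points as singletons.
\item
For each pair, draw $\zeta\in[-\frac{\pi}{2},\frac{\pi}{2}]$ with density $\frac{1}{Z(|\zeta|+n^{-2})}$, where $Z:=2\log(1+\frac{\pi}{2}n^2)$.
Its probe is $e(\theta_B+\zeta)$, where $B$ is its block.
\end{enumerate}

\medskip\noindent
\textbf{Step 1: Most points are good.}
For distinct $p,q\in P$, let $J_{pq}$ be the closed arc with center $\theta_{pq}$ and radius $A/(n\|p-q\|)$, which may be all of $\mathbb{T}$.
Put $E_p:=\bigcup_{q\neq p}J_{pq}$.
If $\theta\notin E_p$, then by \eqref{eq.sine}, the projection of $p$ along $e(\theta)$ is farther than $2A/(\pi n)$ from every other projection.
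All projections lie in an interval of length $1$, so for each $\theta$ there are at most $1+\pi n/(2A)\leq n/100$ such points $p$.
Integrating over $\theta$ gives
\begin{equation}
\label{eq.cover}
\sum_{p\in P}\mu(\mathbb{T}\setminus E_p)\leq\frac{n}{100}.
\end{equation}
Write $E_p=E_p^{\mathrm{near}}\cup E_p^{\mathrm{far}}$, where the first set is the union of the arcs $J_{pq}$ with $\|p-q\|\leq\eta$ and the second is the union of the others.
Each far arc has radius at most $A/(n\eta)=A\eta$.
Given $\theta_0$, call $p$ \textbf{good} if $\mu(E_p^{\mathrm{near}})\geq1/100$ or if $E_p^{\mathrm{far}}$ covers at least half of $I:=[\theta_0-A\eta,\theta_0+A\eta]$.

If the first condition fails, then the expected fraction of $I$ missed by $E_p^{\mathrm{far}}$ is $\mu(\mathbb{T}\setminus E_p^{\mathrm{far}})\leq\mu(\mathbb{T}\setminus E_p)+1/100$.
By Markov's inequality and \eqref{eq.cover}, the expected number of points that are not good is at most $n/25$.
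So with probability at least $1/2$, at most $n/8$ points are not good.
Fix such a $\theta_0$ for Steps~2 and~3.
Then at least $M/2$ blocks have at least $L/4$ good points among their middle $L/2$ points in the $\theta_0$-order.
Call these blocks \textbf{good}.

\medskip\noindent
\textbf{Step 2: Good blocks have many small spacings.}
We first claim that if $p\in B$ is good and $\delta\in(0,1]$, then with probability at least $\delta/600$ over $\xi_B$, there exists $q\in P\setminus\{p\}$ with
\begin{equation}
\label{eq.partner}
|\langle p-q,e(\theta_0)\rangle|\leq2A\eta
\qquad\text{and}\qquad
|\langle p-q,e(\theta_B)\rangle|\leq\delta A/n.
\end{equation}
By \eqref{eq.sine}, the second inequality holds whenever $\theta_B$ lies in the arc $J_{pq}$ shrunk by $\delta$.
If $\mu(E_p^{\mathrm{near}})\geq1/100$, apply \eqref{eq.vitali} to the near arcs.
This gives probability at least $\frac{1}{2}\cdot\frac{\delta}{300}$, and the first inequality holds because $\|p-q\|\leq\eta$.
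Otherwise, consider the far arcs that meet $I$.
Their centers are within $2A\eta$ of $\theta_0$, which gives the first inequality.
They lie within $3A\eta$ of $\theta_0$, and their union has length at least $A\eta$.
So \eqref{eq.vitali} gives probability at least $\frac{1}{2}\cdot\frac{\delta}{18}$.
This proves the claim.

Let $a_1,\ldots,a_{L-1}$ be the spacings between consecutive projections of $B$ along $e(\theta_B)$, and put
\[
\varphi(a):=\min\{1/a,Mn\},\qquad X_B:=\sum_{i=1}^{L-1}\varphi(a_i).
\]
We show that every good block satisfies
\begin{equation}
\label{eq.block mean}
\mathbb{E}X_B\gtrsim Ln\log n.
\end{equation}

Suppose the first or last quarter of $B$ in the $\theta_0$-order has width at most $2A\eta$ along $e(\theta_0)$.
With probability at least $1/2$, we have $|\xi_B|\leq3A\eta$, and then this quarter has width at most $5A\eta$ along $e(\theta_B)$.
In that event, at least $L/8$ of the spacings have total length at most $5A\eta$, so at least $L/16$ spacings are at most $80A\eta/L=80A/(Mn)$.
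Thus $\mathbb{E}X_B\gtrsim LMn$, which implies \eqref{eq.block mean}.

Now suppose both outer quarters have width greater than $2A\eta$, and let $p$ be a good point in the middle half.
Then every $q$ that satisfies the first inequality in \eqref{eq.partner} belongs to $B$.
Let $g_p$ be the smaller of the spacings next to $p$, or the only one if $p$ is at an end.
The claim gives $\mathbb{P}\{g_p\leq\delta A/n\}\geq\delta/600$, and so
\[
\mathbb{E}\varphi(g_p)=\int_0^{Mn}\mathbb{P}\{g_p\leq1/y\}\,dy\geq\int_n^{Mn}\frac{n}{600Ay}\,dy=\frac{n\log M}{600A}.
\]
There are at least $L/4$ such points $p$, and each spacing is next to two points.
This gives \eqref{eq.block mean}.

\medskip\noindent
\textbf{Step 3: The blocks act independently.}
Let $Y_B$ be the sum of $\varphi(a_i)$ over the spacings of the pairs chosen in $B$, and put $Y:=\sum_BY_B$.
Given $\theta_0$, the variables $Y_B$ are independent, with $\mathbb{E}Y_B=\frac{1}{2}\mathbb{E}X_B$ and $0\leq Y_B\leq LMn=n^2$.
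Hence
\[
\mathbb{E}Y\gtrsim n^2\log n,\qquad\mathbb{E}Y^2\leq(\mathbb{E}Y)^2+n^2\,\mathbb{E}Y\lesssim(\mathbb{E}Y)^2.
\]
By the Paley--Zygmund inequality, $Y\geq\frac{1}{2}\mathbb{E}Y$ with probability $\gtrsim1$.
Including the randomness of $\theta_0$, we conclude that $Y\gtrsim n^2\log n$ with probability $\gtrsim1$.

\medskip\noindent
\textbf{Step 4: Some probe finds a near tie.}
Condition on everything but the probes.
Consider a pair $\{p,q\}$ in $B$ with spacing $a$, and put $r:=\|p-q\|\leq1$.
We claim that its probe $u$ satisfies
\begin{equation}
\label{eq.probe}
\mathbb{P}\{|\langle p-q,u\rangle|\leq s\}\geq\frac{s\varphi(a)}{2Z}.
\end{equation}
If $r\leq s$, the left-hand side is $1$ and the right-hand side is at most $1$.
Otherwise, by \eqref{eq.sine}, it suffices for the probe direction to fall within $s/r$ of $\theta_{pq}$.
This arc has length $2s/r$, and each of its points is within $\pi a/(2r)+s/r$ of $\theta_B$.
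Its probability is therefore at least
\[
\frac{2s/r}{Z(\frac{\pi a}{2r}+\frac{s}{r}+n^{-2})}\geq\frac{s}{Z(a+n^{-2})}\geq\frac{s\varphi(a)}{2Z},
\]
where we used $s\leq n^{-2}$ and $Mn\leq n^2$.
This proves \eqref{eq.probe}.

The probes are conditionally independent, so $\score(P)\leq s$ with conditional probability at least $1-\exp(-sY/(2Z))$.
Since $Z\lesssim\log n$ and $n^2s\leq1$, this is $\gtrsim n^2s$ on the event from Step~3.
\end{proof}

\subsection{From one near tie to a tail bound}

\begin{lemma}
\label{lem.amplify}
There is a universal $c_0>0$ such that for every $n\geq4$, some random plan satisfies
\[
\mathbb{P}\{\score(P)>s\}\leq(1+c_0n^2s/\Delta)^{-3}
\]
for all $s,\Delta>0$ and every $n$-point set $P\subseteq\mathbb{R}^2$ of diameter at most $\Delta$.
\end{lemma}

\begin{proof}
By scaling, assume $\Delta=1$.
The score is then at most $1$, so assume $s<1$.
For integers $1\leq j\leq\sqrt{n}/2$, put $n_j:=\lfloor n/(2j^2)\rfloor$.
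Then $n_j\geq\max\{2,n/(4j^2)\}$ and $\sum_jn_j<n$.
Along a uniformly random direction, split off piles of sizes $n_j$, and discard the rest.
Run the plans from Lemma~\ref{lem.key} independently on these piles.
With $y:=n^2s$, there is a universal $c_1>0$ such that
\[
\mathbb{P}\{\score(P)>s\}\leq\exp\bigg(-c_1\sum_j\min\Big\{1,\frac{y}{16j^4}\Big\}\bigg).
\]
If $y\leq16$, the term $j=1$ equals $y/16$.
If $y>16$, the terms with $j\leq y^{1/4}/2$ are present because $y<n^2$, and each equals $1$.
In both cases, the sum is at least $\min\{y,y^{1/4}\}/16$.
The result follows from the inequality $\log(1+c_0y)\leq\min\{c_0y,4(c_0y)^{1/4}\}$ by taking $c_0$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.symmetric}]
Fix a finite set $T$ of templates.
Choose an orthonormal basis $\{e,e'\}$ of $\mathbb{R}^2$ so that neither vector is orthogonal to a nonzero difference of two points of a template.
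Put $m:=\lfloor n/5\rfloor$.
Let $v\in(\mathbb{R}^2)^n$ have $m$ entries equal to $e/\sqrt{n}$, another $m$ equal to $-e/\sqrt{n}$, and the rest zero.
Define $v'$ from $e'$ in the same way.
Both have norm at most $1$.

List the $e$-coordinates of the points of $t$.
Then $\sqrt{n}\llangle t,v\rrangle_{S_n}$ is the sum of the $m$ largest minus the sum of the $m$ smallest.
It is nonnegative, and it is at least $m$ times the difference between the $m$th largest and the $m$th smallest.
The same holds for $v'$ and the $e'$-coordinates.

Our plan first discards the $m$ highest and $m$ lowest points along $e$.
From the rest, it discards the $m$ highest and $m$ lowest along $e'$.
For a template $t$ with distinct points, this leaves at least $n/5\geq4$ points, and their diameter is at most
\[
\Delta:=\frac{10N(t)}{\sqrt{n}},
\qquad\text{since}\qquad\frac{\sqrt{n}}{m}\leq\frac{10}{\sqrt{n}}.
\]
Run the plan from Lemma~\ref{lem.amplify} on these points, and let $x$ be the vector that Lemma~\ref{lem.realize} provides for the templates with distinct points.
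Condition~(i) of Definition~\ref{def.strength} holds because the points of $x$ are $1$-separated.
For these templates, condition~(ii) holds with $R=c_0n^{5/2}/250$.
A template with a repeated point is fixed by a transposition, so its gap is zero, and (ii) holds for it too.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}(a)}
\label{sec.rotation}

For $x\in\mathcal{C}$, let $b(x):=\min_i\langle x,\alpha_i\rangle$ be the distance from $x$ to the boundary of $\mathcal{C}$.
Blum-Smith et al.~\cite{BlumSmithDMQV:25} view $\mathbb{R}^d/W^+$ as two copies of $\mathcal{C}$ glued along this boundary.
For the alternating group, Dym, Lu, and Mizrachi~\cite{DymLM:25} distinguish the two copies by a signed minimum spacing, which is a multiple of $\pm b(x)$.
We will recover this feature from two max filters and determine what it costs to do so.

\begin{lemma}
\label{lem.cosets}
For $t,x\in\mathcal{C}$,
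\[
\max_{w\in W^+}\langle wt,x\rangle=\langle t,x\rangle,
\qquad
\max_{w\in W\setminus W^+}\langle wt,x\rangle=\langle t,x\rangle-2\min_i\langle t,\alpha_i\rangle\langle x,\alpha_i\rangle.
\]
\end{lemma}

\begin{proof}
If $s_iw$ is longer than $w$ as a word in the fundamental reflections, then $w^{-1}\alpha_i$ is a positive root~\cite[Section~1.6]{Humphreys:90}.
In this case $\langle wt,\alpha_i\rangle\geq0$, and so
\[
\langle s_iwt,x\rangle=\langle wt,x\rangle-2\langle wt,\alpha_i\rangle\langle x,\alpha_i\rangle\leq\langle wt,x\rangle.
\]
Building a reduced word for $w\neq1$ from the right, we find $\langle wt,x\rangle\leq\langle s_it,x\rangle\leq\langle t,x\rangle$, where $s_i$ is its last letter.
Both formulas follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
The case $d=1$ is trivial, so assume $d\geq2$.
Fix a reflection $\tau\in W$.
Write $z\in\mathbb{R}^d$ as $z=wx$ with $x\in\mathcal{C}$ and $w\in W$, and put $\epsilon:=\det w$.
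Since $\langle\rho,\alpha_i\rangle=1$ for all $i$, Lemma~\ref{lem.cosets} gives
\begin{equation}
\label{eq.two filters}
\llangle\rho,z\rrangle_{W^+}=\langle\rho,x\rangle-b(x)+\epsilon b(x),
\qquad
\llangle\tau\rho,z\rrangle_{W^+}=\langle\rho,x\rangle-b(x)-\epsilon b(x).
\end{equation}

For the lower bound, consider any bank with Lipschitz bounds $c,C$, and let $x_1,\ldots,x_k\in\mathcal{C}$ represent the $W$-orbits of its templates.
Max filtering is symmetric in its two arguments, so \eqref{eq.two filters} describes $\Phi(\rho)$ and $\Phi(\tau\rho)$.
Lemma~\ref{lem.cosets} also gives $d_{W^+}(\rho,\tau\rho)=2$.
Therefore $c^2\leq\sum_jb(x_j)^2$.
Next, $x_j-b(x_j)\rho\in\mathcal{C}$, and so $\langle\rho,x_j\rangle\geq b(x_j)\|\rho\|^2$.
Since $\|\rho\|\geq1$, it follows that
\[
2C^2\|\rho\|^2\geq\|\Phi(\rho)\|^2+\|\Phi(\tau\rho)\|^2\geq2\sum_j\big(\langle\rho,x_j\rangle-b(x_j)\big)^2\geq2c^2(\|\rho\|^2-1)^2.
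\]
Thus $C/c\geq\|\rho\|-1/\|\rho\|\geq\|\rho\|-1$.

For the upper bound, put $\lambda:=(\|\rho\|/\kappa(W))^{1/2}$ and use the templates
\[
\frac{\rho}{\sqrt{2}},\qquad\frac{\tau\rho}{\sqrt{2}},\qquad\frac{\lambda\beta_1}{\sigma_{\min}(B)},\ \ldots,\ \frac{\lambda\beta_d}{\sigma_{\min}(B)}.
\]
Each $\beta_i$ is fixed by some reflection because $d\geq2$, so $\llangle\beta_i,z\rrangle_{W^+}=\langle\beta_i,x\rangle$.
Take a second point $z'$ with data $(x',\epsilon')$, and note that $\|x-x'\|\leq d_{W^+}(z,z')$.
A max filter with template $t$ is $\|t\|$-Lipschitz, so our bank has upper Lipschitz bound $(\|\rho\|^2+\lambda^2\kappa(W)^2)^{1/2}$.

Put $\delta:=|\epsilon b(x)-\epsilon'b(x')|$.
By \eqref{eq.two filters}, $\|\Phi(z)-\Phi(z')\|^2\geq\delta^2+\lambda^2\|x-x'\|^2$.
If $\epsilon=\epsilon'$, then $d_{W^+}(z,z')\leq\|x-x'\|$.
Otherwise, reflecting $x$ or $x'$ in its nearest wall gives $d_{W^+}(z,z')\leq\|x-x'\|+2\min\{b(x),b(x')\}$.
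In either case,
\[
d_{W^+}(z,z')\leq\|x-x'\|+\delta\leq(1+\lambda^{-2})^{1/2}\|\Phi(z)-\Phi(z')\|.
\]
The squared quotient of our Lipschitz bounds is
\[
(\|\rho\|^2+\lambda^2\kappa(W)^2)(1+\lambda^{-2})=(\|\rho\|+\kappa(W))^2.
\]

Finally, $\kappa(W^+)\geq\max\{1,\|\rho\|-1\}\geq\|\rho\|/2$, while $\kappa(W)\asymp\|h\|_\infty\leq\|h\|_2\asymp\|\rho\|$.
Hence $\kappa(W^+)\asymp\|h\|_2$.
The constants in Table~\ref{table.values} follow from \eqref{eq.rho}.
\end{proof}

\section{Proof of Lemma~\ref{lem.upper}}
\label{sec.upper}

Random templates and small-ball estimates were already used in~\cite{CahillIMP:22,MixonQ:22}.
We obtain our estimate by varying one coordinate of the template at a time, as in the isolation lemma~\cite{MulmuleyVV:87} and the winner gap bound of Beier and V\"ocking~\cite{BeierV:06}.

Put $m_i:=|G\cdot u_i|$ and $a_i:=m_i^{1/3}$.
Draw $z$ uniformly from $[0,1]^q$, and define the random template $t:=\sum_ia_iz_iu_i$.
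Since the frame is Parseval, $\|t\|^2\leq\sum_ia_i^2=S$, and $t$ has a density on $\mathbb{R}^d$.

Fix $x,y$ in distinct orbits, and put $f(t):=\llangle t,x\rrangle_G-\llangle t,y\rrangle_G$.
Almost everywhere, $\nabla f=gx-g'y$ for some $g,g'\in G$, and so
\begin{equation}
\label{eq.gradient}
\sum_i|\langle\nabla f,u_i\rangle|\geq\|\nabla f\|\geq d_G(x,y).
\end{equation}
Along any line parallel to $u_i$, the function $\llangle\cdot,x\rrangle_G$ is convex and piecewise linear, with slopes in $\{\langle gu_i,x\rangle:g\in G\}$.
It therefore has at most $m_i$ pieces.
It follows that $f(t)$ has at most $2m_i$ linear pieces as a function of $z_i$.
On each piece, the integral of $|\partial f/\partial z_i|$ over the set where $|f|\leq s$ is at most $2s$.
By Fubini's theorem,
\[
\mathbb{E}\big[1_{\{|f(t)|\leq s\}}\,|\langle\nabla f(t),u_i\rangle|\big]\leq\frac{4sm_i}{a_i}.
\]
Summing over $i$ and applying \eqref{eq.gradient} gives $d_G(x,y)\,\mathbb{P}\{|f(t)|\leq s\}\leq4sS$.
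In particular,
\begin{equation}
\label{eq.small ball}
\mathbb{P}\Big\{|f(t)|>\frac{d_G(x,y)}{8S}\Big\}\geq\frac{1}{2}.
\end{equation}

It remains to pass to finitely many templates.
Consider the family of sets
\[
\{t:|\llangle t,x\rrangle_G-\llangle t,y\rrangle_G|>s\},\qquad(x,y,s)\in\mathbb{R}^p,\qquad p:=2d+1.
\]
Whether a given $t$ belongs to such a set is determined by the signs of the $2|G|^2$ linear forms $\langle t,gx-g'y\rangle\pm s$ in $(x,y,s)$.
A collection of $K\geq p$ linear forms on $\mathbb{R}^p$ has at most $(2eK/p)^p$ sign patterns.
So for $k\geq p$, our family cuts out at most $\Pi:=(8ek|G|^2/p)^p$ subsets of any $2k$ points.

Draw $k\geq\max\{p,32\}$ independent copies of $t$.
By the Vapnik--Chervonenkis inequality~\cite{VapnikC:71}, except with probability at most $4\Pi e^{-k/128}$, every set in the family has empirical frequency within $1/4$ of its probability.
The exceptional probability is less than $1$ for some $k=O(d\log(2|G|))$.
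For the resulting templates and every pair of distinct orbits, at least $k/4$ templates satisfy the inequality inside \eqref{eq.small ball}.
The bank thus has lower Lipschitz bound $\sqrt{k}/(16S)$.
Each template has norm at most $\sqrt{S}$, so the bank has upper Lipschitz bound $\sqrt{kS}$.
The quotient is $16S^{3/2}$.
\qed

\appendix

\section{Proof of Lemma~\ref{lem.elementary}}
\label{appendix.elementary}

For $j\in\{1,2\}$, choose a reflection $r_j\in\Lambda_j$ and a unit normal $\nu_j$ to its mirror.
If $m_j=1$, put $p_j:=0$ and $v_j:=\nu_j$.
Otherwise, let $p_j=v_j$ be a unit vector on the mirror.
In both cases, the stabilizer of $p_j$ in $\Lambda_j$ is $\{1,r_j\}$.
Moreover, if $t_j'\in\Lambda_j\cdot t_j$ maximizes $\langle\cdot,p_j\rangle$, then
\begin{equation}
\label{eq.thin}
|\langle t_j',\nu_j\rangle|\leq\frac{6}{m_j}\llangle t_j,v_j\rrangle_{\Lambda_j}.
\end{equation}
For $m_j=1$, this holds because $|\langle t_j',\nu_j\rangle|=\llangle t_j,v_j\rrangle_{\Lambda_j}$.
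For $m_j\geq3$, the vector $t_j'$ is within angle $\pi/m_j$ of $p_j$, and $\tan(\pi/m_j)\leq6/m_j$.

Take $v:=(v_1,0)$ and $v':=(0,v_2)$.
Since $\Gamma$ projects onto each $\Lambda_j$, we have $N(t)=\sum_j\llangle t_j,v_j\rrangle_{\Lambda_j}\geq0$.
Given a finite set $T$, put $p:=(p_1,p_2)$ and
\[
x(\theta):=Kp+(\nu_1\cos\theta,\ \nu_2\sin\theta),
\]
where $K$ is large and $\theta$ is uniform in $[0,2\pi)$.
The element $\tau:=(r_1,r_2)$ is the only odd element of $\Gamma$ that fixes $p$, and $\tau x(\theta)=x(\theta+\pi)$.
Thus $\|x-\tau x\|=2$, while every other odd element moves $x$ by at least $1$ when $K$ is large.
This gives condition~(i).

For $t\in T$, put
\[
F(\theta):=\max_{\gamma\text{ even}}\langle\gamma t,x(\theta)\rangle-\max_{\gamma\text{ odd}}\langle\gamma t,x(\theta)\rangle.
\]
Because $\tau p=p$, the elements $\gamma$ that maximize $\langle\gamma t,p\rangle$ include both parities.
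For $K$ large, both maxima in $F(\theta)$ are attained among these elements, for every $\theta$ and every $t\in T$.
The group $\Gamma$ contains all pairs of determinant-one elements, so $\Gamma\cdot p=(\Lambda_1\cdot p_1)\times(\Lambda_2\cdot p_2)$.
Each of these maximizers therefore maximizes both components separately.
By \eqref{eq.thin}, $F$ is Lipschitz with constant $12N(t)/m$, where $m:=\min\{m_1,m_2\}$.

Finally, $F(\theta+\pi)=-F(\theta)$, so $F$ vanishes on $\theta_*+\pi\mathbb{Z}$ for some $\theta_*$.
If $N(t)=0$, then $F$ vanishes identically.
Otherwise, the distance from $\theta$ to $\theta_*+\pi\mathbb{Z}$ is uniform in $[0,\pi/2]$, and so
\[
\mathbb{P}\{\gap(t,x)>s\}\leq\max\Big\{0,\,1-\frac{ms}{6\pi N(t)}\Big\}\leq\Big(1+\frac{ms}{18\pi N(t)}\Big)^{-3}
\]
by Bernoulli's inequality.
Since $18\pi<60$, condition~(ii) holds with $R=m/60$.
\qed

\end{document}
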